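# Smooth Buckets Need Fewer Hash Functions: Sharp Spectral Bounds for Weighted LSH

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted locality sensitive hashing (WLSH), due to Kapralov et al. (2020), extends random binning features to smooth kernels. Their main theorem approximates an $n\times n$ kernel matrix $K$ spectrally, at ridge parameter $\lambda$, with a number of hash functions linear in $n/\lambda$. We show that far fewer suffice when the bin widths are importance sampled. In fixed dimension, for a bucket shape of smoothness order $r$, the factor $n/\lambda$ drops to $(\|K\|/\lambda)^{1/(2r+1)}$ up to logarithms, and this exponent is optimal. Changing the bucket while keeping the kernel reduces it further, to $\log^d(\|K\|/\lambda)$ for a broad class of product kernels and to $\log(\|K\|/\lambda)$ for every Matérn kernel. For rectangular buckets and the Laplace kernel, we replace $n$ by $\sqrt{n\|K\|}$ with no dependence on the dimension.

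## 1 Introduction

The cost of a kernel method on points $x^1,\dots,x^n\in\mathbb R^d$ is dominated by the matrix $K_{ij}=k(x^i-x^j)$. Random binning features (Rahimi and Recht, 2007) avoid forming this matrix. They hash the points into $m$ random grids and replace $K$ by the average collision matrix, which can be applied to a vector in time $O(nm)$. We ask how small $m$ can be under the following guarantee.

**Definition 1 (Oblivious subspace embedding).** A random matrix $\widetilde K$ is an *$(\epsilon,\delta,\lambda)$-OSE* for $K$ if, with probability at least $1-\delta$,
$$(1-\epsilon)(K+\lambda I)\preceq\widetilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I).$$

Throughout, $\epsilon,\delta\in(0,1)$ and
$$L=\epsilon^{-2}\log(2n/\delta),\qquad \kappa\ge\max(3,\|K\|/\lambda),$$
where $\|K\|$ is the operator norm. Our kernels have $k(0)=1$, so $\kappa=\max(3,n/\lambda)$ is valid for all datasets.

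**Kernel Ridge Regression (KRR).** Training KRR means solving $(K+\lambda I)\beta=y$. An OSE lets us solve the system with $\widetilde K$ in place of $K$, and $m$ then determines both the memory and the time per iteration.

**Tilted WLSH estimators.** Kapralov et al. (2020) weight each point by a *bucket shape* $f$, evaluated at the point's position in its bin, and draw the bin widths from a density $p$. Their main theorem states that
$$m=O\big(\|f\|_\infty^{2d}\,(n/\lambda)\,L\big)\tag{1}$$
instances give an OSE. They prove that this is tight for rectangular buckets and the Laplace kernel.

In (1), smoothing the bucket can only increase the bound. We show that smoothness in fact lowers the dependence on $n/\lambda$. Our *tilted* estimator draws the widths from a modified, data-independent law and reweights the instances to stay unbiased. Each instance still has at most one nonzero feature per point.

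**Theorem 2 (Main Theorem, informal version of Theorem 13, Corollary 14 and Theorem 15).** *Fix $d$. On every dataset, a tilted WLSH estimator is an OSE with the following number of instances.*

1. *$m=O(\kappa^{1/(2r+1)}\log^{4d}(\kappa)\,L)$, for any $f$ with $\int f\ne0$ and $\hat f(u)=O(|u|^{-r-1})$, and any $p$ satisfying a mild moment condition.*
2. *$m=O(\log^d(\kappa)\,L)$, for any product kernel whose spectral density follows a smooth power law. This uses a polynomial bucket and weights of either sign.*
3. *$m=O(\log(\kappa)\,L)$, for every isotropic Matérn kernel. This uses a radial bucket and positive weights.*

Part 2 covers both WLSH kernels used in the experiments of Kapralov et al. For these kernels, and for Matérn kernels, the dependence on $n/\lambda$ is exponentially smaller than in (1). The first two rates are essentially optimal.

**Theorem 3 (informal version of Theorem 16).** *For spline buckets of degree $r$, the exponent $1/(2r+1)$ cannot be improved by any oblivious choice of widths, shifts and nonnegative weights. For tilted product estimators with positive weights, the rate $\epsilon^{-2}\log^d\kappa\,\log n$ in part 2 is optimal.*

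The constants in Theorem 2 grow with $d$, as does the factor $\|f\|_\infty^{2d}$ in (1). For the Laplace kernel, (1) is dimension-free, and we improve it separately. Theorem 17 shows that discarding oversized buckets replaces $n$ by $(\sum_{i,j}K_{ij})^{1/2}\le\sqrt{n\|K\|}$ in every dimension.

### 1.1 Related work

To our knowledge, (1) is the best previous spectral bound for WLSH or random binning on arbitrary data. Wolfson and Wagner (2026) prove operator norm bounds for random binning on equally spaced points on a line. Theorem 17 is a matrix counterpart of the square-root saving that Charikar and Siminelakis (2017) obtained for density estimation by hashing.

The idea of reweighting random features to improve spectral bounds is taken from Avron et al. (2017). Their features are dense, as are the sketches of Ahle et al. (2020). For $\epsilon<1/2$, a dense feature map needs at least as many features as $K$ has eigenvalues above $\lambda$, and there can be $n$ of these.

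In fixed dimension, other methods already give near-linear kernel matrix operations, often with better dependence on $\epsilon$. They include multipole methods (Greengard and Rokhlin, 1987), samplets (Harbrecht and Multerer, 2021) and sparse Cholesky factorization (Schäfer et al., 2017), all of which organize the data hierarchically. Ding et al. (2020) give sparse multiscale features for product kernels such as the Laplace kernel. Our results concern unbiased hashing estimators, and part 1 does not require the kernel to be infinitely differentiable away from the origin.

Writing a kernel as a scale mixture of compactly supported ones is classical (Gneiting, 1999; Hainzl and Seiringer, 2002). Emery et al. (2021) use such mixtures for Matérn kernels. Lemmas 8 and 9 are variants of these decompositions, which we prove in the form we need.

## 2 Preliminaries

We write $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i x^\top\xi}dx$ and $\langle\xi\rangle=1+\|\xi\|_2$. Products and quotients of vectors are coordinatewise, and $f^{\otimes d}(x)=\prod_lf(x_l)$. Positive constants $c,C$ depend only on the one-dimensional kernel, bucket shape and width density. In statements about Matérn kernels and in lower bounds they may also depend on $d$.

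For $\beta\in\mathbb C^n$ let $\hat\beta(\xi)=\sum_i\beta_ie^{-2\pi\mathrm i\xi^\top x^i}$. If $k$ has spectral density $\mu=\hat k$, then
$$\beta^*K\beta=\int|\hat\beta(\xi)|^2\mu(\xi)\,d\xi.\tag{2}$$
For scalars $w>0$ and $\sigma\ge0$, the inequality $\langle w\xi\rangle\ge\min(1,w)\langle\xi\rangle$ gives
$$w^d\langle w\xi\rangle^{-d-\sigma}\le\max(w^d,w^{-\sigma})\,\langle\xi\rangle^{-d-\sigma}.\tag{3}$$

**Lemma 4 (Matrix Bernstein; Tropp, 2012).** *Let $\bar X$ be the average of $m$ independent copies of a symmetric random $n\times n$ matrix $X$ with $\|X-\mathbb EX\|\le B$ and $\|\mathbb EX^2\|\le V$. Then*
$$\Pr\big[\|\bar X-\mathbb EX\|>\epsilon\big]\le2n\exp\Big(-\frac{m\epsilon^2}{2V+2B\epsilon/3}\Big).$$

## 3 Tilted WLSH estimator

We first recall the construction of Kapralov et al., allowing general buckets and signed width measures. A *bucket shape* is a bounded even function $F:\mathbb R^d\to\mathbb R$ that vanishes outside $(-\frac12,\frac12)^d$ and has $\|F\|_2=1$. The *instance* with widths $w\in\mathbb R^d_+$ and shift $z$ is
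$$\tilde k_{w,z}(x,y)=\sum_{j\in\mathbb Z^d}F\Big(\frac{x-z}w-j\Big)F\Big(\frac{y-z}w-j\Big).$$
Only $j=\mathrm{round}((x-z)/w)$ can contribute. The matrix $\widetilde K_{w,z}$ of an instance is positive semidefinite. For $z$ uniform in $\prod_l[0,w_l]$, the mean of the instance is $(F*F)((x-y)/w)$.

A finite signed measure $P$ on widths therefore defines a kernel and a spectral density,
$$k(x)=\int(F*F)(x/w)\,dP(w),\qquad\mu_P(\xi)=\int\Big(\prod_lw_l\Big)|\hat F(w\xi)|^2\,dP(w).$$
We only consider $P$ for which $\mu=\mu_P$ is a probability density. In the *product setting*, $F=f^{\otimes d}$ and $P$ has density $p^{\otimes d}$, so that $\mu=\mu_p^{\otimes d}$. The WLSH kernels of Kapralov et al. are the product kernels with $p\ge0$.

**Definition 5 (Tilted WLSH estimator).** Let $\tau>0$ satisfy $T=\int\tau\,d|P|<\infty$. Draw $w^1,\dots,w^m$ independently from $\tau|P|/T$, each with an independent uniform shift $z^s$. With $\operatorname{sgn}=dP/d|P|$, set
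$$\widetilde K=\frac1m\sum_{s=1}^m\frac{T\operatorname{sgn}(w^s)}{\tau(w^s)}\,\widetilde K_{w^s,z^s}.$$

Then $\mathbb E\widetilde K=K$. The original estimator is the case $P\ge0$, $\tau\equiv1$.

### 3.1 Smoothness of buckets and kernels

**Definition 6.** In dimension one:

- A bucket shape $f$ has *order* $r>0$ if it is continuous, $\hat f(0)\ne0$, and $|\hat f(u)|\le C\langle u\rangle^{-r-1}$.
- A pair $(f,p)$ has *index* $b>0$ if $\int w|p(w)|dw<\infty$, $\int_0^t|p|\le Ct^b$ for all $t>0$, and $\mu_p(\xi)\ge c\langle\xi\rangle^{-b-1}$.
- A smooth even probability density $\mu$ is *$b$-regular*, for $b>0$, if $\mu(\xi)\ge c\langle\xi\rangle^{-b-1}$ and $|\mu^{(i)}(\xi)|\le C_i\langle\xi\rangle^{-b-1-i}$ for all $i\ge0$.

We call $f$ a *spline of degree $r$* if $\hat f(0)\ne0$ and the distributional derivative $f^{(r+1)}$ is a finite sum of point masses $J_i\neq0$ at distinct *knots* $t_i$. A spline of degree $r\ge1$ has order $r$.

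**Claim 7.** *Let $f$ be a spline of degree $r\ge0$ and $p$ a probability density. If $\mathbb E_p[w+w^{-2r-1}]<\infty$, then $(f,p)$ has index $2r+1$. If $p(w)\propto w^{a-1}e^{-w}$, then $(f,p)$ has index $b=\min(a,2r+1)$, and $\mu_p$ is $b$-regular provided $a\ne2r+1$.*

The Laplace kernel $e^{-\|x\|_1}$ has $(r,a)=(0,2)$. The smooth kernel in the experiments of Kapralov et al. has $(r,a)=(2,7)$.

### 3.2 Changing the bucket

A kernel does not determine its bucket shape. The next two lemmas represent a given kernel with a bucket smooth enough to give logarithmic bounds. All proofs for this section are in Appendix A.

**Lemma 8.** *Let $\mu$ be $b$-regular and let $R>b/2$ be an integer. The bucket shape $g\propto(1-4x^2)_+^R$ has order $R$, and there is a signed density $p$ such that $(g,p)$ has spectral density $\mu$ and index $b$.*

The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+4\pi^2\|\xi\|_2^2)^{-s}$, where $s=\nu+d/2$. Put $\alpha=\nu+d$.

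**Lemma 9.** *Let $F\propto(1-4\|x\|_2^2)_+^s$. Let $W=2\sqrt{BG_1G_2}$ for independent $B\sim\mathrm{Beta}(s,\frac{d+1}2)$, $G_1\sim\mathrm{Gamma}(\alpha+1)$ and $G_2\sim\mathrm{Gamma}(2\alpha+1)$. Under $P$, give all coordinates one common width $w$, whose law is that of $W$ reweighted by $W^{-d}/\mathbb EW^{-d}$. Then $(F,P)$ generates the Matérn kernel. Moreover, $|\hat F(u)|\le C\langle u\rangle^{-\alpha-1/2}$, and*
$$\mathbb E_P\max(w^d,w^{-\sigma})\le C/(2\nu-\sigma)\quad\text{for }0\le\sigma<2\nu.$$

## 4 Spectral approximation and Kernel Ridge Regression

Matrix concentration reduces our task to bounding a single instance. Write $Z=(K+\lambda I)^{-1/2}$.

**Claim 10.** *Suppose that $\widetilde K_{w,z}\preceq M\tau(w)(K+\lambda I)$ for $|P|$-almost all $w$ and all $z$, and that $\mu_{|P|}\le D\mu$ with $D\ge1$. Then the tilted estimator is an $(\epsilon,\delta,\lambda)$-OSE whenever $m\ge4DMTL$.*

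*Proof.* Let $Y=(T/\tau(w))Z\widetilde K_{w,z}Z$ and $X=\operatorname{sgn}(w)Y$. Then $0\preceq Y\preceq MT\cdot I$ and $\mathbb EX=ZKZ$. By (2), $\mathbb EY\preceq D\,ZKZ\preceq DI$. Hence $\|\mathbb EX^2\|\le DMT$ and $\|X-\mathbb EX\|\le2MT$. Apply Lemma 4. ∎

### 4.1 Oblivious subspace embedding via tilted WLSH

The proof of (1) bounds an instance by a multiple of $\lambda I$ alone. We bound it by a geometric mean of the quadratic forms of $K$ and $\lambda I$.

Call a function $\rho\ge0$ *$S$-dominated* if $\rho\le\varphi*\mu$ for some $\varphi\ge0$ with $\int\varphi\le S$. Our example is $\rho_\eta(\xi)=\langle\xi\rangle^{-d-\eta}$ with $\eta>0$. For $0<t\le1$ we have $\rho_\eta(t(\xi-y))\ge\rho_\eta(t\xi)\rho_\eta(y)$. Integrating against $\mu(y)$ shows that
$$t^d\rho_\eta(t\,\cdot)\ \text{ is $S$-dominated with }\ S=\frac{\int\rho_\eta}{\int\rho_\eta\mu}.\tag{4}$$
For $d=1$ and $\eta\le1$ this gives $S\le C/\eta$.

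**Lemma 11.** *Let $F$ be continuous with $\hat F\in L^1$. Fix $w$ and $\theta\in(0,1)$. Suppose there are an $S$-dominated $\rho$ and a function $\gamma>0$ with $\sup_u\sum_{j\in\mathbb Z^d}\gamma(u+j)\le1$ such that, for all $\xi$,*
$$\Big(\prod_lw_l\Big)\frac{|\hat F(w\xi)|^2}{\gamma(w\xi)}\le\tau(w)\,\mu(\xi)^{1-\theta}\rho(\xi)^\theta.\tag{5}$$
*Then $\widetilde K_{w,z}\preceq(S\kappa)^\theta\tau(w)(K+\lambda I)$ for every $z$ and every dataset.*

*Proof.* For real $\beta$ we have $\beta^\top\widetilde K_{w,z}\beta=\sum_jB_j^2$, where $B_j=\sum_i\beta_iF(j+(z-x^i)/w)$ is the load of bucket $j$. By Fourier inversion,
$$B_j=\int H(u)e^{2\pi\mathrm i u^\top j}du,\qquad H(u)=\hat F(u)\hat\beta(u/w)e^{2\pi\mathrm i u^\top(z/w)}.$$
So the loads are the Fourier coefficients of the periodization of $H$. Parseval's identity and Cauchy–Schwarz give
$$\sum_jB_j^2=\int_{[0,1]^d}\Big|\sum_jH(u+j)\Big|^2du\le\int_{\mathbb R^d}\frac{|H(u)|^2}{\gamma(u)}du.$$
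Substitute $u=w\xi$ and apply (5), Hölder's inequality and (2):
$$\beta^\top\widetilde K_{w,z}\beta\le\tau(w)\,(\beta^\top K\beta)^{1-\theta}\Big(\int|\hat\beta|^2\rho\Big)^\theta.$$
Translating $\hat\beta$ multiplies the entries of $\beta$ by unit complex numbers, which preserves $\|\beta\|_2$. Hence, by (2),
$$\int|\hat\beta|^2\rho\le\int\varphi(t)\int|\hat\beta(\xi+t)|^2\mu(\xi)\,d\xi\,dt\le S\|K\|\|\beta\|_2^2\le S\kappa\cdot\lambda\|\beta\|_2^2.$$
The inequality $x^{1-\theta}y^\theta\le x+y$ finishes the proof. ∎

The functions $\gamma$ and $\rho$ may depend on $w$. Condition (5) also tensorizes: if it holds in dimension one with $\tau$ and $S$, then it holds in the product setting with $\tau^{\otimes d}$ and $S^d$.

For general $f$ and $p$, the density $\mu_p$ need not satisfy a power lower bound. The following claim, proved in Appendix B, handles this case.

**Claim 12.** *Let $f$ have order $r$, let $v$ have a density on $[1,2)$, and let $g(t)=\mathbb E|\hat f(vt)|^2$. For $\eta\in(0,1)$ and $i\in\mathbb Z$ there is a function $\chi_i>0$ with $\mathbb E\chi_i(v)\le C/\eta^2$ such that, almost surely,*
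$$|\hat f(vt)|^2\le\chi_i(v)\,g(t)^{1-\eta}\quad\text{for all }|t-i|\le\tfrac12.$$
*The constant $C$ is absolute.*

We can now prove the main theorem.

**Theorem 13.** *In the product setting, let $f$ have order $r$. In each case below and for every $\theta\in(\theta_*,1)$, there is a function $\tau$ depending only on $f,p,\theta$ with the following property. In every dimension $d$ and on every dataset, the estimator with tilt $\tau^{\otimes d}$ is an $(\epsilon,\delta,\lambda)$-OSE whenever*
$$m\ge A^d\,\kappa^\theta\,\epsilon^{-2}\log(2n/\delta).$$

*(a) If $p\ge0$ and $\mathbb E_p[w+|\log w|^{2r+1}]<\infty$, then $\theta_*=\frac1{2r+1}$ and $A=C(\theta-\theta_*)^{-4}$.*

*(b) If $p\ge0$ and $(f,p)$ has index $b\ge2r$, then $\theta_*=1-2r/b$ and $A=C(\theta-\theta_*)^{-3}$.*

*(c) If $p$ is possibly signed and $(f,p)$ has index $b<2r$, then $\theta_*=0$ and $A=C/\theta$.*

*Proof.* By Claim 10, Lemma 11 and tensorization, it suffices to verify (5) for $d=1$ and almost every $w$, and to bound $A=4DS^\theta T$. When $p\ge0$ we have $D=1$.

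*Cases (b) and (c).* Set
$$\eta=\min\Big\{1,\ \frac b2,\ r-\frac{b(1-\theta)}2\Big\},\qquad\sigma=b(1-\theta)+\eta\theta.$$
Then $\sigma\le2r-\eta$ and $b-\sigma\ge b\theta/2$. Take $\rho=\rho_\eta$ and $\gamma=\frac\eta4\rho_\eta$. This $\gamma$ is admissible because $\sum_j\rho_\eta(u+j)\le2+2/\eta$. By (3), the left side of (5) is at most
$$C\eta^{-1}w\langle w\xi\rangle^{-1-(2r-\eta)}\le C\eta^{-1}\max(w,w^{-\sigma})\langle\xi\rangle^{-1-\sigma}.$$
The index condition gives $\mu_p^{1-\theta}\rho^\theta\ge c\langle\xi\rangle^{-1-\sigma}$. So (5) holds with
$$\tau(w)=C\eta^{-1}\max(w,w^{-\sigma}).$$
Summing over dyadic intervals gives $\int_0^1w^{-\sigma}|p|\le C/(b-\sigma)$. Thus $T\le C/(\eta\theta)$ and $A\le CD/(\eta^2\theta)$.

In case (b), $\eta\ge c(\theta-\theta_*)$, and the bound follows. In case (c), $\eta\ge c$. Moreover,
$$\mu_{|p|}(\xi)\le C\int w\langle w\xi\rangle^{-2r-2}|p(w)|\,dw\le C\langle\xi\rangle^{-b-1},$$
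where for $|\xi|>1$ we split the integral at the points $2^j/|\xi|$. Hence $D\le C$, and the bound follows here too.

*Case (a).* Set $\eta=((2r+1)\theta-1)/(2r+4)$, which lies in $(0,\theta)$. Let $p_j=\Pr[2^j\le w<2^{j+1}]$, and condition on a scale $j\in\mathbb Z$ with $p_j>0$. Apply Claim 12 to $v=2^{-j}w$. Writing $t=2^j\xi$, we have
$$\mu_p(\xi)\ge p_j2^jg(t),\qquad g(t)\le C\langle t\rangle^{-2r-2}.$$
Define
$$\Sigma(w)=2\sum_{i\in\mathbb Z}\chi_i(v)\rho_\eta(i),\qquad\gamma(u)=\frac{\chi_i(v)\rho_\eta(i)}{\Sigma(w)}\quad\text{where }i=\mathrm{round}(u/v).$$
Since $v<2$, at most two points of $u+\mathbb Z$ share a value of $i$, so $\gamma$ is admissible. The conditional mean of $\Sigma(w)$ is at most $C\eta^{-3}$.

Our choice of $\eta$ ensures $(2r+2)(\theta-\eta)-(1+\eta)\ge(1+\eta)\theta$. Therefore
$$\frac{w|\hat f(w\xi)|^2}{\gamma(w\xi)}\le C\Sigma(w)\,2^jg(t)^{1-\eta}\langle t\rangle^{1+\eta}\le C\Sigma(w)\,2^jg(t)^{1-\theta}\rho_\eta(t)^\theta.\tag{6}$$
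The last expression is at most
$$C\Sigma(w)\,p_j^{\theta-1}\mu_p(\xi)^{1-\theta}\big(2^j\rho_\eta(2^j\xi)\big)^\theta.$$
For $j\le0$ this has the form (5), by (4).

For $j>0$ we take $\rho=\rho_\eta$. The function $\mu_p$ is continuous and $\mu_p(0)=\hat f(0)^2\,\mathbb Ew>0$, so $\mu_p\ge c$ on some interval $|\xi|\le\xi_0$. On that interval, (6) is at most $C\Sigma(w)2^j\mu_p^{1-\theta}\rho_\eta^\theta$. Outside it, $2^j\rho_\eta(2^j\xi)\le|\xi|^{-1-\eta}\le C\rho_\eta(\xi)$.

Thus (5) holds at every scale with $S\le C/\eta$ and $\tau(w)=C\Sigma(w)(p_j^{\theta-1}+2^j)$. This gives $T\le C\eta^{-3}(\sum_jp_j^\theta+\mathbb Ew)$. By Hölder's inequality,
$$\sum_jp_j^\theta\le\sum_jp_j^{\theta_*}\le\Big(\sum_jp_j\langle j\rangle^{2r+1}\Big)^{\theta_*}\Big(\sum_j\langle j\rangle^{-1/(1-\theta_*)}\Big)^{1-\theta_*}\le C.$$
Hence $A\le C\eta^{-4}$. ∎

Taking $\theta=\theta_*+c/\log\kappa$ in (a) gives part 1 of Theorem 2. More generally, all three cases give $m=\kappa^{\theta_*+o(1)}L$ when $d=o(\log\kappa)$. The tilt in (a) has no closed form in general. For splines with Gamma widths, Claim 7 lets us use the explicit tilt of (b) and (c).

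**Corollary 14.** *If $\mu$ is $b$-regular, then the kernel with spectral density $\mu^{\otimes d}$ has a tilted WLSH estimator that is an $(\epsilon,\delta,\lambda)$-OSE whenever*
$$m\ge C^d\Big(1+\frac{\log\kappa}d\Big)^dL.$$
*This covers every WLSH kernel with a spline bucket of degree $r\ge0$ and Gamma widths of shape $a\ne2r+1$.*

*Proof.* Use Lemma 8 and Theorem 13(c) with $\theta=d/(d+\log\kappa)$, for which $\kappa^\theta\le e^d$. The last sentence follows from Claim 7. ∎

An isotropic kernel needs only one random width per instance, and so only one logarithm.

**Theorem 15.** *For every $d$ and $\nu>0$, the Matérn kernel has a tilted WLSH estimator with positive weights that is an $(\epsilon,\delta,\lambda)$-OSE whenever $m\ge C_{d,\nu}\log(\kappa)\,L$.*

*Proof.* Use $(F,P)$ from Lemma 9. Set $\theta=1/\log\kappa$, $\sigma=(2-\theta)\nu$, $\rho=\rho_\nu$ and $\gamma=c\rho_1$. Since $2\alpha-d=d+2\nu$, the left side of (5) is at most $Cw^d\langle w\xi\rangle^{-d-2\nu}$. Also $\mu^{1-\theta}\rho^\theta\ge c\langle\xi\rangle^{-d-\sigma}$. By (3), condition (5) holds with $\tau(w)=C\max(w^d,w^{-\sigma})$.

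Lemma 9 gives $T\le C\log\kappa$, and (4) gives $(S\kappa)^\theta\le C$. Apply Lemma 11 and Claim 10. ∎

We next show that the rates in Theorem 13 are sharp.

**Theorem 16 (Lower bounds).** *Fix $d$, a bucket shape $f$ of order $r$, and $p\ge0$ such that $(f,p)$ has index $b\le2r+1$. Let $n$ and $N=n/\lambda$ be sufficiently large, and let $\epsilon\le1/16$. Suppose that a random kernel $\tilde k$, made of $m$ instances with bucket $f^{\otimes d}$, is an $(\epsilon,\delta,\lambda)$-OSE on each dataset of $n$ points.*

*(a) Let $f$ be a spline of degree $r$ and $\delta\le1/N$. Let $\tilde k$ be a nonnegative combination of the instances, with any joint law of weights, widths and shifts. Then $m\ge cN^{1-2r/b}/\log N$.*

*(b) Let $f$ be a spline of degree $r$, $\mathbb E_pw^{-2r-1}<\infty$ and $\delta\le\epsilon^3$. If $\tilde k$ is a tilted estimator, then $m\ge c\,\epsilon^{-2}N^{1/(2r+1)}\log(1/\delta)$.*

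*(c) Let $b<2r$ and $\delta\le\epsilon^3$. If $\tilde k$ is a tilted estimator, then $m\ge c\,\epsilon^{-2}\log^dN\,\log(1/\delta)$.*

For $\kappa=N$ and $\delta=1/n$, part (c) matches Theorem 13(c) up to a constant. Parts (a) and (b) match the dependence on $N$ in Theorem 13(b) and (a), respectively, up to powers of $\log N$.

**Proof sketch:** We place the data on a finite difference stencil of step $h$. A spline instance responds to this stencil only when a knot falls inside it. That event is rare and the response is large, which gives (a) and (b). For (c), a stencil with steps $h_1,\dots,h_d$ receives most of its mean response from widths $w_l\approx h_l$. There are $\Omega(\log^dN)$ disjoint ranges of this kind, and the sampler must visit each of them often. The full proof is in Appendix B.

### 4.2 Random binning in high dimension

Let $k(x)=e^{-\|x\|_1}$, with rectangular buckets, $p(w)=we^{-w}$ and no tilt. Let $\Phi_{ij}=\sqrt{K_{ij}}$. Then
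$$\|\Phi\|\le\|\Phi\|_F=\Big(\sum_{i,j}K_{ij}\Big)^{1/2}\le\sqrt{n\|K\|}\le n.$$

**Theorem 17.** *Let $\Delta\ge\|\Phi\|$. In each instance, discard every bucket that holds more than $2\Delta/\epsilon$ points. In every dimension, the average of $m\ge11(\Delta/\lambda)L$ such instances is an $(\epsilon,\delta,\lambda)$-OSE.*

The hash functions remain data-independent, and only the discarding step uses the bucket sizes. For $\Delta=n$ nothing is discarded and we recover (1).

*Proof.* Three reals spanning an interval of length $\ell$ share a bin with probability $\int(1-\ell/w)_+we^{-w}dw=e^{-\ell}$. The length $\ell$ is half the sum of their pairwise distances. So $x^i,x^j,x^l$ share a bucket with probability $\Phi_{ij}\Phi_{il}\Phi_{lj}$.

Let $R$ be the collision matrix of one instance, and let $\circ$ denote the entrywise product. The matrix $\Phi$ is itself a Laplace kernel matrix, so $\Phi\succeq0$ and $\Phi^2\preceq\Delta\Phi$. By the Schur product theorem,
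$$\mathbb ER^2=\Phi\circ\Phi^2\preceq\Delta\,\Phi\circ\Phi=\Delta K.$$

Let $R'$ be $R$ after discarding. A bucket of size $s$ contributes an all-ones block to $R$ and $s$ times that block to $R^2$. Hence $0\preceq R-R'\preceq\frac\epsilon{2\Delta}R^2$ and $R'^2\preceq R^2$. In particular,
$$0\preceq K-\mathbb ER'\preceq\tfrac\epsilon2K.$$
The matrix $X=ZR'Z$ satisfies $0\preceq X\preceq\frac{2\Delta}{\epsilon\lambda}I$ and $\mathbb EX^2\preceq\lambda^{-1}Z(\mathbb ER^2)Z\preceq\frac\Delta\lambda I$. By Lemma 4, the average of $m$ copies deviates from $\mathbb EX$ by more than $\epsilon/2$ with probability at most $2n\exp(-3m\epsilon^2\lambda/(32\Delta))\le\delta$. Adding the bias proves the theorem. ∎

### 4.3 Approximate KRR via tilted WLSH

Once the widths are drawn, each estimator above takes $O(nmd)$ time to build, $O(nm)$ memory, and $O(nm)$ time per product. Let $\beta$ and $\tilde\beta$ solve the KRR systems for $K$ and $\widetilde K$. On the OSE event, $Z(\widetilde K+\lambda I)Z$ has spectrum in $[1-\epsilon,1+\epsilon]$. So $\widetilde K+\lambda I$ is positive definite even with signed weights, and
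$$\|Z^{-1}(\tilde\beta-\beta)\|_2\le\frac\epsilon{1-\epsilon}\|Z^{-1}\beta\|_2.$$
For example, take a Matérn kernel in fixed dimension with $\lambda,\delta\ge1/\mathrm{poly}(n)$. A conjugate gradient iteration then costs $O(\epsilon^{-2}n\log^2n)$, whatever the diameter or spacing of the data.

## A Omitted proofs from Section 3

We use three classical facts about $\Lambda_\alpha(t)=\Gamma(\alpha+1)(2/t)^\alpha J_\alpha(t)$ (Watson, 1944):

- For $s>0$, the Fourier transform of $(1-4\|x\|_2^2)^s_+$ on $\mathbb R^d$ is a positive multiple of $\Lambda_{s+d/2}(\pi\|u\|_2)$.
- We have $|\Lambda_\alpha(t)|\le C\langle t\rangle^{-\alpha-1/2}$ for real $t$, and $|\Lambda_\alpha(t)|\le e^{|\mathrm{Im}\,t|}$ for complex $t$.
- With $(x)_j$ the rising factorial,
$$\Lambda_\alpha(t)^2=\sum_{j\ge0}\frac{(\alpha+\frac12)_j}{(\alpha+1)_j(2\alpha+1)_j}\frac{(-t^2)^j}{j!}.\tag{7}$$

**Proof of Claim 7.** The conditions on $p$ in the definition of index are immediate. The density $\mu_p$ is continuous. It is positive because $\hat f$ is entire and $\hat f(0)\ne0$.

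Choose a compact interval $I\subset(0,\infty)$ of positive $p$-mass. Then
$$|\xi|^{2r+2}\mu_p(\xi)\ge c\int_Ip(w)\Big|\sum_iJ_ie^{-2\pi\mathrm i t_iw\xi}\Big|^2dw.$$
By the Riemann–Lebesgue lemma, the right side has a positive limit as $|\xi|\to\infty$. So $\mu_p\ge c\langle\xi\rangle^{-2r-2}$. For Gamma widths, restricting the integral defining $\mu_p$ to $w\le c/\langle\xi\rangle$ also gives $\mu_p\ge c\langle\xi\rangle^{-a-1}$. This proves both statements about the index.

For Gamma widths with $a\ne2r+1$,
$$\mu_p(\xi)\le C\int w^ae^{-w}\langle w\xi\rangle^{-2r-2}dw\le C\langle\xi\rangle^{-b-1}.$$
The density $\mu_p$ is smooth, since $p$ has all positive moments and all derivatives of $\hat f$ are bounded. For $\xi>0$,
$$\mu_p(\xi)=\frac1{\Gamma(a)}\int_0^\infty(u/\xi)^{a+1}e^{-u/\xi}|\hat f(u)|^2\frac{du}u.$$
Since $|(y\partial_y)^i(y^{a+1}e^{-y})|\le C_iy^{a+1}e^{-y/2}$, we get $|(\xi\partial_\xi)^i\mu_p(\xi)|\le C_i\mu_p(2\xi)$. The derivative bounds follow. ∎

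**Proof of Lemma 8.** The order of $g$ follows from the first two Bessel facts. Let $\phi=g*g$.

*The polynomial $\phi$.* For $t\in[0,1]$, $\phi(t)$ is a multiple of the integral of $(\frac14-x^2)^R(\frac14-(x-t)^2)^R$ over $[t-\frac12,\frac12]$. The integral over $[-\frac12,\frac12]$ is an even polynomial in $t$ of degree at most $2R$. Substituting $x=tu-\frac12$, the integral over $[-\frac12,t-\frac12]$ equals
$$t^{2R+1}\int_0^1\big[u(u-1)(1-tu)(1+t-tu)\big]^Rdu.$$
The last integral is also an even polynomial of degree at most $2R$, by the symmetry $(t,u)\mapsto(-t,1-u)$. So $\phi(t)=\sum_{\ell\in E}a_\ell t^\ell$ on $[0,1]$, where $a_0=1$ and
$$E=\{0,2,\dots,2R\}\cup\{2R+1,2R+3,\dots,4R+1\}.$$

Since $|\phi(t)|\le C(1-t)^{2R+1}$, the Mellin transform $\int_0^1t^{s-1}\phi(t)dt=\sum_\ell a_\ell/(s+\ell)$ is $O(s^{-2R-2})$ as $s\to+\infty$. As $|E|=2R+2$, this rational function has a constant numerator. It therefore equals $1/\Pi(s)$, where
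$$\Pi(s)=s\prod_{\ell\in E\setminus\{0\}}(1+s/\ell).$$

*Inversion.* Let $\mathcal D=\Pi(-x\partial_x)$. This operator commutes with dilations, multiplies Mellin transforms by $\Pi$, and annihilates $1,x^2,\dots,x^{2R}$. For an even Schwartz function $h$ we obtain
$$|\mathcal Dh(y)|\le C\min(y^{2R+2},y^{-2}),\qquad h(x)=\int_0^\infty\phi(x/w)\,\mathcal Dh(w)\frac{dw}w.\tag{8}$$
The constant is controlled by Schwartz seminorms of $h$. The identity holds because both sides are continuous and have the same Mellin transform on $\mathrm{Re}\,s>0$.

Split $\mu$ with a smooth even dyadic partition of unity. By $b$-regularity, its kernel is $k(x)=\sum_{j\ge0}2^{-jb}h_j(2^jx)$, where the $h_j$ are even and have uniformly bounded Schwartz seminorms. Define
$$p(w)=\frac1w\sum_{j\ge0}2^{-jb}(\mathcal Dh_j)(2^jw)=\frac{\mathcal Dk(w)}w.$$
The bound in (8) gives $|p(w)|\le C\min(w^{b-1},w^{-3})$ and justifies summing the identities in (8). Thus $k(x)=\int\phi(x/w)p(w)dw$, and $(g,p)$ has index $b$. ∎

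**Proof of Lemma 9.** We have $\hat F(u)\propto\Lambda_\alpha(\pi\|u\|_2)$, which gives the decay bound. The moments of $W$ are
$$\mathbb E(W/2)^{2j}=\frac{(s)_j(\alpha+1)_j(2\alpha+1)_j}{(\alpha+\frac12)_j}.$$
By (7), $\mathbb E\Lambda_\alpha(Wt/2)^2=(1+t^2)^{-s}$ for $|t|<1$. Since $W\le G_1+G_2$, the left side is analytic in the strip $|\mathrm{Im}\,t|<1$. The identity therefore holds for all real $t$. Taking $t=2\pi\|\xi\|_2$ shows that $\mu_P$ is proportional to the Matérn density. Both integrate to one, so they are equal.

For $0\le x<s$, the Beta and Gamma moment formulas give $\mathbb EW^{-2x}\le C\,\Gamma(s-x)\le C/(s-x)$. In particular $\mathbb EW^{-d}<\infty$. Taking $x=(d+\sigma)/2$ bounds $\mathbb E_Pw^{-\sigma}$, and $\mathbb E_Pw^d=1/\mathbb EW^{-d}$. ∎

## B Omitted lemmas and proofs from Section 4

**Proof of Claim 12.** We have $|\hat f|\le\|f\|_1\le1$, and the $\ell$-th derivative of $t\mapsto\hat f(vt)$ is bounded by $(2\pi)^\ell$. On $|t-i|\le\frac12$, the Taylor polynomial at $i$ with $\ell$ terms therefore has error at most $\pi^\ell/\ell!\le C2^{-\ell}$.

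As a function of $v$, this polynomial lies in a space of dimension at most $\ell$ that does not depend on $t$. Take a basis of that space that is orthonormal for the law of $v$, and let $\psi_\ell(v)$ be the sum of its squares (the Christoffel function). Then $\mathbb E\psi_\ell\le\ell$. By Cauchy–Schwarz, almost surely and for all such $t$,
$$|\hat f(vt)|\le\sqrt{\psi_\ell(v)}\,\big(\sqrt{g(t)}+C2^{-\ell}\big)+C2^{-\ell}.$$
Since $\hat f$ is entire and $\hat f(0)\ne0$, we have $0<g(t)\le1$. Choose $\ell\ge1$ with $4^{-\ell}<g(t)\le4^{1-\ell}$. Then
$$|\hat f(vt)|^2\le C(1+\psi_\ell(v))\,g(t)\le C4^{-\eta\ell}(1+\psi_\ell(v))\,g(t)^{1-\eta}.$$
So $\chi_i=C\sum_{\ell\ge1}4^{-\eta\ell}(1+\psi_\ell)$ has both required properties. ∎

The lower bounds use a standard change of measure.

**Lemma 18.** *Let $X\ge0$ have mean $1$. Let $\mathcal E$ be an event of probability $\zeta\le\frac14$ with $\mathbb E[X1_{\mathcal E}]\ge\frac12$. Let $\epsilon\le\frac1{16}$ and $\delta\le\epsilon^3$. If the average $\bar X$ of $m$ independent copies satisfies $\Pr[\bar X<1-2\epsilon]\le\delta$, then $m\ge c\log(1/\delta)/(\epsilon^2\zeta)$.*

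*Proof.* Put $t=16\epsilon$ and reweight each copy by the density $U=(1-t1_{\mathcal E})/(1-t\zeta)$. The new mean is at most $(1-t/2)/(1-t/4)\le1-4\epsilon$. By Markov's inequality, the event $\bar X<1-2\epsilon$ now has probability at least $2\epsilon$.

Since $\mathbb EU^2\le1+2t^2\zeta$, Cauchy–Schwarz gives $4\epsilon^2\le\delta e^{2t^2\zeta m}$. Finally, $\epsilon^2/\delta\ge\delta^{-1/3}$. ∎

**Proof of Theorem 16.** Let $q=\lceil r\rceil+1$. The *stencil* at $x$ with step $h$ has coefficient $(-1)^i\binom qi$ at the point $x+ih$, for $0\le i\le q$. We place it on the first coordinate axis, or take a tensor product of $d$ stencils.

To obtain a dataset, put equally many data points at each stencil point, as many as possible. Divide each coefficient equally among them, and give leftover points coefficient zero. The resulting vector has $\lambda\|\beta\|_2^2\le C_0/N$. Hence, for each fixed stencil, its exact and estimated quadratic forms satisfy
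$$|\widetilde Q-Q|\le\epsilon(Q+C_0/N)\quad\text{with probability at least }1-\delta.\tag{9}$$

In dimension one, let $Y_{w,z}(x,h)$ be the quadratic form of a single instance on the stencil. Its mean over $z$, or over a period in $x$, is $G(h/w)$, where
$$G(t)=\int|\hat f(u)|^2|2\sin\pi tu|^{2q}du\le C\min(1,t)^{2r+1}.$$
The exact form is $Q(h)=\mathbb E_pG(h/w)=\int\mu_p(\xi)|2\sin\pi h\xi|^{2q}d\xi$. For $h\le1$, the lower bound on $\mu_p$ and a dyadic sum using $\Pr[w\le t]\le Ct^b$ give
$$ch^b\le Q(h)\le Ch^b\log(2/h).\tag{10}$$

*Part (a).* We may assume $b>2r\ge2$, since otherwise the claim is trivial. On the first coordinate axis, the other coordinates only multiply each instance by a nonnegative number. So we may assume $d=1$ and write $\tilde k=\sum_s\omega_s\tilde k_{w_s,z_s}$ with $\omega_s\ge0$.

The knots of an instance are the points $z+w(j+t_i)$ for $j\in\mathbb Z$. We need two facts.

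1. $Y_{w,z}(x,h)\le C\min(1,h/w)^{2r}$, and $Y_{w,z}(x,h)=0$ unless $[x,x+qh]$ contains a knot.
2. If $[0,q]$ contains a knot and $h$ is small, then $Y_{w,z}(x,h)\ge c\min(1,h/w)^{2r}$ on a set of $x\in[-1,q]$ of measure at least $ch$.

Fact 1 holds because $f$ and $f^{(r)}$ are bounded, at most $q+1$ buckets contribute, and the stencil annihilates polynomials of degree at most $r$.

For Fact 2, fix $t_0\in(0,1)$ with $qt_0$ smaller than every gap between knots of $f$. Suppose first that $h/w\le t_0$, and let $x_0\in[0,q]$ be a knot. Near the corresponding knot $t_i$, the function $f$ is a polynomial of degree at most $r$ plus $J_i(\cdot-t_i)_+^r/r!$. If $x+qh\in[x_0+h/2,x_0+h]$, only the last stencil point lies beyond $x_0$. That bucket then contributes at least $c(h/w)^{2r}$.

Now suppose that $h/w>t_0$. Then $Y_{w,z}(\cdot,h)$ is bounded, has period $w<h/t_0\le1$, and has mean $G(h/w)$. This mean is at least $c$, because $G$ is positive and continuous on $(0,\infty)$ and constant for $t\ge1$. So $Y_{w,z}\ge c$ on a constant fraction of each period. This proves Fact 2.

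Apply (9) to the stencil at $0$ with step $1$. With probability at least $\frac12$, some $s$ has $\omega_sY_{w_s,z_s}(0,1)\ge c/m$. By Fact 1, this instance has a knot in $[0,q]$ and satisfies $\omega_s\min(1,1/w_s)^{2r}\ge c/m$.

Set $h=N^{-1/b}$, and note that $\min(1,h/w_s)\ge h\min(1,1/w_s)$. By Fact 2, the stencil at $x$ with step $h$ has $\widetilde Q\ge ch^{2r}/m$ for a set of $x\in[-1,q]$ of measure at least $ch$. By Fubini's theorem, some fixed $x$ has this property with probability at least $ch>1/N\ge\delta$. That event must intersect the event in (9). By (10),
$$ch^{2r}/m\le2Q(h)+C_0/N\le C\log(N)/N,$$
which rearranges to (a).

In the remaining parts, $X$ is the quadratic form of one weighted instance on the stencil, divided by its mean $Q$. If $Q\ge C_0/N$, then (9) gives $\Pr[\bar X<1-2\epsilon]\le\delta$. It remains to find an event to which Lemma 18 applies.

*Part (b).* By Claim 7 we may take $b=2r+1$. Use the stencil at $0$ on the first axis with $h=C_1N^{-1/(2r+1)}$, where $C_1$ is large enough that $Q(h)\ge C_0/N$.

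Let $\mathcal E$ be the event that $w_1\ge c_1$ and the first coordinate has a knot in $[0,qh]$. The shift is uniform under every tilt, so $\Pr[\mathcal E]\le Ch/c_1$. By Fact 1 and (10),
$$\mathbb E[X1_{\mathcal E^c}]\le\frac{\mathbb E_p[G(h/w);\,w<c_1]}{Q(h)}\le C\,\mathbb E_p[w^{-2r-1};\,w<c_1].$$
This is at most $\frac12$ for a small constant $c_1$. Lemma 18 gives (b).

*Part (c).* For $\Omega\ge2$ and $h\le1$, a dyadic sum gives
$$\mathbb E_p\big[G(h/w);\ w\notin(h/\Omega,\Omega h]\big]\le Ch^b\big(\Omega^{-b}+\Omega^{b-2r-1}\big).$$
By (10), we can fix a constant $\Omega$ that makes this at most $Q(h)/(2d)$.

Consider tensor stencils whose steps $h_l$ are powers of $\Omega^{-2}$ in $[N^{-1/(2bd)},1]$. Each has $Q=\prod_lQ(h_l)\ge cN^{-1/2}\ge C_0/N$. The event $\mathcal E=\{w\in\prod_l(h_l/\Omega,\Omega h_l]\}$ satisfies
$$\mathbb E[X1_{\mathcal E}]\ge\big(1-\tfrac1{2d}\big)^d\ge\tfrac12.$$
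There are at least $c\log^dN$ such stencils, and their events are disjoint. Under any tilt, one of these events has probability at most $C/\log^dN$. Lemma 18 gives (c). ∎

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
- M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS, 2017.
- L. Ding, R. Tuo, S. Shahrampour. Generalization guarantees for sparse kernel approximation with entropic optimal features. arXiv:2002.04195, 2020.
- X. Emery, E. Porcu, P. White. Flexible validity conditions for the multivariate Matérn covariance in any spatial dimension and for any number of components. arXiv:2101.04235, 2021.
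- T. Gneiting. Radial positive definite functions generated by Euclid's hat. J. Multivariate Anal. 69, 1999.
- L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. J. Comput. Phys. 73, 1987.
- C. Hainzl, R. Seiringer. General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems. Lett. Math. Phys. 61, 2002.
- H. Harbrecht, M. Multerer. Samplets: a new paradigm for data compression. arXiv:2107.03337, 2021.
- M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. AISTATS, 2020.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
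- G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
- D. Wolfson, T. Wagner. Positional LSH: binary block matrix approximation for attention with linear biases. arXiv:2605.09472, 2026.
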